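# Consensus in Cospectral Small-World and Fractal Graphs: Identical Convergence Speed, Delay Robustness, and Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence speed, delay robustness, and coherence of the standard linear consensus algorithms are functions of the Laplacian spectrum. Differences in these quantities are often explained by whether a network is small-world or fractal. We show that no difference in large-scale shape forces a difference in the spectrum, even among 3-regular graphs. Given any two connected graphs with at most $n$ vertices, we construct two connected 3-regular graphs with the same order $N\le n^{O(1)}$ and exactly the same spectrum. Their distances reproduce those of the two given graphs, multiplied by a common factor $\Theta(\log N)$, up to an additive error $O(\log N)$. For infinitely many $N$, a graph of diameter $O(\log N)$ is cospectral with one of average distance $\Omega(N^{2/17})$, and no exponent above $1/2$ is possible. A graph of logarithmic diameter can also be cospectral with one that has the fractal scaling of the Sierpiński graphs at all lengths beyond order $\log N$. The main tool is an exact degree reduction, built from the Suzuki groups, which preserves cospectrality at polynomial cost.

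**Index Terms.** Distributed average consensus, cospectral graphs, small-world networks, Sierpiński graph, graph Laplacians, spectral decimation, network coherence.

## I. Introduction

Consensus algorithms allow a group of agents to agree on a value through local exchanges, and they underlie load balancing, sensor fusion, and vehicle formation [1], [2]. On an undirected network, their speed, their tolerance to delay, and their sensitivity to noise can all be read from the Laplacian eigenvalues. A central aim of the subject is to learn which structural features are responsible for these quantities.

Qi, Zhang, Yi, and Li [3] approached this aim through a controlled comparison. The hierarchical graphs and the Sierpiński graphs agree in order and size, but the former are small-world and the latter are fractal. They found that the two families differ in every performance measure considered. They ascribed this, at least in part, to degree distribution, average distance, and fractality.

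This comparison raises a sharper question: must a structural contrast as strong as that between a small-world and a fractal network leave some trace in consensus performance? There are reasons to expect so. The spectrum bounds the diameter from both sides, and for a tree it determines the average distance exactly [4], [5].

In this paper, we show that the answer is negative for every pair of shapes. Theorem V.1 takes any $t$ connected graphs with at most $n$ vertices. It produces $t$ cospectral connected 3-regular graphs, of order $N\le n^{O(t)}$, that are scaled copies of the given graphs up to an additive error $O(\log N)$ in distances. These networks have the same order, size, degree distribution, convergence speed, delay margin, and coherence. One of them may have logarithmic diameter while another has the shape of a Sierpiński graph. Theorem V.3 gives an explicit family of cospectral pairs with diameter $O(\log N)$ on one side and average distance $\Omega(N^{2/17})$ on the other.

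The proof has two parts. First, we find cospectral weighted networks with the required shapes and with integer weights of polynomial size. Second, we remove the weights and the large degrees without losing cospectrality. For this we construct graphs of maximum degree three, polynomial order, and logarithmic diameter in which all pairs among arbitrarily many ports interact in exactly the same way.

## II. Consensus Problems in a Graph

Graphs are finite, simple, and undirected, and a 3-regular graph is called *cubic*. For a connected graph $\mathcal G$ of order $N=|\mathcal G|$, we write $d_{\mathcal G}$ for the distance, $D(\mathcal G)$ for the diameter, and $\bar d(\mathcal G)=N^{-2}\sum_{u,v}d_{\mathcal G}(u,v)$ for the average distance. Logarithms have base 2, and implied constants are absolute unless stated otherwise.

### A. Matrix theory

Let $A$ and $L$ be the adjacency and Laplacian matrices of $\mathcal G$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$ be the eigenvalues of $L$. Two graphs are *cospectral* if these lists agree. For cubic graphs $L=3I-A$, so one may equally use $A$. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix.

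For a connected graph with $N\ge2$ and maximum degree $\Delta$, it is known [4], [5] that

$$\lambda_2\ge \frac{4}{N\,D(\mathcal G)},\qquad D(\mathcal G)\le 2\Big\lceil \sqrt{2\Delta/\lambda_2}\,\log N\Big\rceil. \tag{1}$$

For a possibly disconnected graph of maximum degree at most three and for $z>3$, the *resolvent*

$$R(z)=(zI-A)^{-1}=\sum_{j\ge0}z^{-j-1}A^j$$

is positive definite. The first nonzero term of the series shows that the function $R_{uv}(z)$ determines the distance from $u$ to $v$. Let $R_T$ be the principal submatrix on a vertex set $T$. A permutation of $T$ *preserves* a matrix indexed by $T$ if applying it to both indices leaves the matrix unchanged. For resolvents, this is required for all $z>3$.

**Lemma II.1.** *Let $\mathcal G$ and $\mathcal G'$ have the same vertices and maximum degree at most three. Suppose that $A'-A$ vanishes outside $T\times T$ and equals $E$ there. Then*

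$$R'_T=(R_T^{-1}-E)^{-1},\qquad \det(zI-A')=\det(zI-A)\det(I-ER_T).$$

*In particular, a permutation of $T$ that preserves $R_T$ and $E$ also preserves $R'_T$.*

*Proof.* The matrix $R_T^{-1}$ is the Schur complement of $zI-A$ onto $T$. Only the $T\times T$ block changes, so the Schur complement of $zI-A'$ is $R_T^{-1}-E$. Inverting gives the first formula, and Schur's determinant formula gives the second. ∎

### B. Consensus problems

The algorithm $\dot x=-Lx$ converges to the average of the initial states at rate $\lambda_2$. With a uniform delay, $\dot x(t)=-Lx(t-\tau)$ converges precisely when $\tau<\tau_{\max}=\pi/(2\lambda_N)$ [1]. Under unit white noise, the mean steady-state variances about the average in the first-order and second-order algorithms are the coherences [2]

$$H_1=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i},\qquad H_2=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i^2}.$$

Cospectral graphs therefore agree in all four quantities.

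The sum of the effective resistances over all unordered pairs of vertices equals $N\sum_{i\ge2}1/\lambda_i$ [6], and resistance is at most distance. Hence

$$H_1\le D(\mathcal G)/4,\qquad H_2\le H_1/\lambda_2. \tag{2}$$

### C. Related work

The benefits of small-world structure for speed and coherence were studied in [7], [8], and [3]. Patterson and Bamieh [9] showed that graphs of equal fractal dimension can have different coherence scalings. We treat the converse situation, in which the geometry differs and the performance is equal.

Classical sources of cospectral graphs are Godsil–McKay switching [10] and Sunada's method [11]. Small cospectral regular graphs with different diameters appear in [12]. For infinite graphs, Dudko and Grigorchuk [13] found pairwise non-quasi-isometric Cayley graphs whose spectra agree as sets. We know of no earlier connected cospectral graphs of bounded degree with logarithmic and polynomial diameters, or with freely prescribed shapes.

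Several ingredients have precedents. Symmetric boundary vertices are the basis of spectral decimation [14]. Vertex replacement by a fixed gadget with $d$ ports is applied to spectra of $d$-regular graphs in [15]. The replacement product [16] reduces degrees while controlling the spectral gap, but it does not in general preserve cospectrality. Haiman, Schildkraut, Zhang, and Zhao [17] used doubly transitive groups to force large eigenvalue multiplicities at bounded degree.

On the weighted side, Lemma IV.2 is a case of the construction of Soules [18]; see also Colin de Verdière [19]. Halbeisen and Hungerbühler [20] obtained isospectral simple graphs from weighted ones. The new steps here are the hubs of Theorem III.4 and the exact rounding of Lemma IV.3.

## III. Network Construction and Properties

We first say what it means for a network to have a given shape.

**Definition III.1.** A connected graph $\mathcal G$ is an *$(\ell,\delta)$-magnification* of a connected graph $\mathcal X$ if there is a map $\pi$ from the vertices of $\mathcal G$ onto those of $\mathcal X$, with fibers of equal size, such that

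$$\big|d_{\mathcal G}(u,v)-\ell\, d_{\mathcal X}(\pi(u),\pi(v))\big|\le\delta\quad\text{for all }u,v.$$

In this case $D(\mathcal G)$ and $\bar d(\mathcal G)$ are within $\delta$ of $\ell D(\mathcal X)$ and $\ell\bar d(\mathcal X)$, respectively.

### A. Hubs of degree three

A vertex of high degree treats all pairs of its neighbors alike. The next definition asks a graph of degree three to do the same.

**Definition III.2.** An *$m$-hub* is a connected graph $\mathcal F$ with a *root* $o$ and $m$ further vertices called *ports*, such that:

1. the root and the ports have degree two, and all other vertices have degree three;
2. the resolvent, restricted to the root and the ports, is preserved by every permutation of the ports.

The permutations need not extend to automorphisms. Since the resolvent determines distances, all ports are at the same distance $\rho(\mathcal F)$ from the root. Likewise, any two ports are at the same distance $\sigma(\mathcal F)$ from each other. We put $e(\mathcal F)=\max_v d_{\mathcal F}(o,v)$. The complete graph $\mathcal K_4$ with one edge deleted is a 1-hub.

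A *cap* is $\mathcal K_4$ with one edge subdivided, and its *tip* is its vertex of degree two. To *cap* a vertex $v$ is to join it to the tip of a new cap. This adds five vertices of degree three, all within distance three of $v$.

Capping some ports of a hub gives a hub on the remaining ports. To see this, apply Lemma II.1 to the disjoint union of the hub and the caps, with $T$ consisting of the root, the ports, and the tips. The operation leaves $\rho$ unchanged and increases $e$ by at most three.

The following lemma increases the number of ports.

**Lemma III.3.** *Let a finite group $\Gamma$ act doubly transitively on a set $\Omega$ of $2^h+1$ points, where $h\ge2$. Suppose that the stabilizer $B$ of a point $\infty$ has a subgroup $U$ of order $2^h$ that is transitive on $\Omega\setminus\{\infty\}$. Put $s=[B:U]$. Then from any $s$-hub $\mathcal F'$ one can construct a $2^h$-hub $\mathcal F$ with*

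$$
\begin{aligned}
|\mathcal F|&\le(2^h+1)|\mathcal F'|+3|\Gamma|,\\
\rho(\mathcal F)&\le\rho(\mathcal F')+2h+2,\\
e(\mathcal F)&\le e(\mathcal F')+\rho(\mathcal F')+3h+4.
\end{aligned}
$$

*Proof.* Identify $\Omega$ with the left cosets of $B$. The action of $U$ on $\Omega\setminus\{\infty\}$ is regular, so each nonidentity element of $U$ fixes only $\infty$. Conjugating an involution of $U$ by an element outside $B$ therefore gives an involution $w\notin B$. Since $U$ is a 2-group, it has a chain

$$U=U_0>U_1>\dots>U_{h-1}=\{1,u\}$$

in which every index is two.

*Step 1: a symmetric core.* Take as vertices all left cosets $\gamma U_i$ with $\gamma\in\Gamma$ and $0\le i\le h-1$. For every $\gamma$, join $\gamma U_i$ to $\gamma U_{i+1}$ when $i\le h-2$. This makes each coset of $U$ the top of a binary tree with $2^h-1$ vertices.

For every $\gamma$, also join $\gamma U_{h-1}$ to $\gamma wU_{h-1}$. As $w^2=1$, the new neighbors of the leaf $\gamma U_{h-1}$ are exactly $\gamma wU_{h-1}$ and $\gamma uwU_{h-1}$. They differ from this leaf because $w\notin B$. They differ from each other because $wuw$ fixes only $w\infty\neq\infty$, and so lies outside $U$.

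For each coset $\xi$ of $U$, add a vertex $y_\xi$, join it to the vertex $\xi$, and cap it. Call the tip of this cap $c_\xi$. In the resulting graph $\mathcal C$, the vertices $y_\xi$ have degree two and all others have degree three. Left multiplication gives an action of $\Gamma$ on $\mathcal C$ by automorphisms.

*Step 2: inserting the smaller hubs.* For each $x\in\Omega$, take a copy $\mathcal F'_x$ of $\mathcal F'$ with root $o_x$. Label its ports $p_\xi$, in any order, by the $s$ cosets $\xi$ of $U$ contained in $x$. Let $\mathcal G_0$ be the disjoint union of $\mathcal C$ and these copies. Let $\mathcal G_1$ be obtained by adding all edges $y_\xi p_\xi$.

Let $T$ consist of all vertices $o_x$, $p_\xi$, $y_\xi$, and $c_\xi$. The group $\Gamma$ permutes $T$ through the subscripts, and this action preserves $R_T$ in $\mathcal G_0$. On $\mathcal C$ this holds because the action comes from automorphisms. On the copies it holds by condition 2 of Definition III.2. The action also preserves the added edges. By Lemma II.1, it preserves $R_T$ in $\mathcal G_1$.

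Double transitivity now shows that, in $\mathcal G_1$, the entry $R_{o_xo_{x'}}$ depends only on whether $x=x'$. Moreover, $U$ fixes $o_\infty$, $y_U$, and $c_U$, and is transitive on the vertices $o_x$ with $x\neq\infty$. Hence the resolvent of $\mathcal G_1$ on

$$T'=\{o_x:x\in\Omega\}\cup\{y_U,c_U\}$$

is preserved by every permutation of $\{o_x:x\ne\infty\}$.

*Step 3: choosing the root.* Obtain $\mathcal F$ from $\mathcal G_1$ by replacing the edge $c_Uy_U$ with $c_Uo_\infty$. Its vertices of degree two are $y_U$, which is the root, and the $o_x$ with $x\ne\infty$, which are the ports. Lemma II.1, applied with $T'$, gives condition 2.

*Step 4: distances and order.* For $\gamma\in U$, the walk

$$y_U,\ \gamma U_0,\dots,\gamma U_{h-1},\ \gamma wU_{h-1},\dots,\gamma wU_0,\ y_{\gamma wU},\ p_{\gamma wU}$$

has length $2h+2$ and ends at a port of $\mathcal F'_{\gamma w\infty}$. As $\gamma$ runs over $U$, the point $\gamma w\infty$ runs over $\Omega\setminus\{\infty\}$. Also, $y_U$ is adjacent to a port of $\mathcal F'_\infty$. Thus every $o_x$ is within distance $\rho(\mathcal F')+2h+2$ of the root.

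Every vertex of $\mathcal F$ is within distance $e(\mathcal F')+h+2$ of some $o_x$. This proves connectedness and both distance bounds. Finally, $|\mathcal C|=(2^h+5)|\Gamma|/2^h\le3|\Gamma|$. ∎

We apply the lemma to the Suzuki groups [21]. For each $q\in\{8,32,128,\dots\}$, the group $\mathrm{Sz}(q)$ has order $q^2(q^2+1)(q-1)$ and acts doubly transitively on $q^2+1$ points. A point stabilizer has a subgroup of order $q^2$ that acts regularly on the other points. Thus a hub with $q-1$ ports yields one with $q^2$ ports.

**Theorem III.4.** *For every $m\ge1$ there is an $m$-hub $\mathcal F_m$ of order $O(m^{5/2})$ and diameter $O(\log(2m))$.*

*Proof.* The affine group of the field $\mathbb F_9$ satisfies Lemma III.3 with $B=U=\mathbb F_9^\times$, $h=3$, and $s=1$. This gives an 8-hub, and capping ports gives $\mathcal F_m$ for $m\le8$.

For $m>8$, let $q$ be the least of $8,32,128,\dots$ with $q^2\ge m$, and put $s=q-1$. Then $q\le4\sqrt m$ and $s<m$. Apply Lemma III.3 to $\mathrm{Sz}(q)$ and $\mathcal F_s$, and cap $q^2-m$ ports. The resulting hub satisfies

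$$
\begin{aligned}
|\mathcal F_m|&\le17m\,|\mathcal F_s|+O(m^{5/2}),\\
\rho(\mathcal F_m)&\le\rho(\mathcal F_s)+O(\log m),\\
e(\mathcal F_m)&\le e(\mathcal F_s)+\rho(\mathcal F_s)+O(\log m).
\end{aligned}
$$

For large $m$ we have $\log s\le\frac23\log m$. Induction gives first $\rho(\mathcal F_m)=O(\log(2m))$ and then $e(\mathcal F_m)=O(\log(2m))$. The diameter is at most $2e(\mathcal F_m)$.

If $|\mathcal F_s|\le Ks^{5/2}$, then $17m|\mathcal F_s|\le544Km^{9/4}$. This is at most $\frac12Km^{5/2}$ once $m$ exceeds an absolute constant. Choosing $K$ large enough completes the induction for the order. ∎

### B. Substitution graphs

Call a $\nu\times\nu$ matrix $W$ *$m$-admissible* if it is symmetric, has nonnegative integer entries and even diagonal entries, has all row sums equal to $m\ge4$, and has a connected *support graph*. The support graph $\mathcal Y$ joins distinct indices $\alpha,\beta$ when $W_{\alpha\beta}>0$.

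**Definition III.5.** Let $\bar{\mathcal F}_m$ be $\mathcal F_m$ with its root capped. Given an $m$-admissible matrix $W$, take one copy of $\bar{\mathcal F}_m$ for each index. Add a perfect matching on the ports with $W_{\alpha\beta}$ edges between copies $\alpha\ne\beta$ and $W_{\alpha\alpha}/2$ edges within copy $\alpha$. Any graph so obtained is denoted by $\mathcal G(W)$.

Such a matching exists because each row of $W$ sums to $m$. Put

$$\sigma=\sigma(\mathcal F_m),\qquad \ell_m=\sigma+1,\qquad \delta_m=2D(\bar{\mathcal F}_m).$$

**Lemma III.6.** *The graph $\mathcal G(W)$ is a connected simple cubic graph of order $\nu|\bar{\mathcal F}_m|$. It is an $(\ell_m,\delta_m)$-magnification of $\mathcal Y$, and*

$$\log m\le\ell_m\le\delta_m=O(\log m).$$

*Proof.* In $\mathcal F_m$, at most $2^\sigma$ vertices lie at distance exactly $\sigma$ from a port. Hence $m-1\le2^\sigma$, which gives $\ell_m\ge\log m$ and $\sigma\ge2$. The remaining inequalities follow from $\sigma\le D(\bar{\mathcal F}_m)$ and Theorem III.4. Since no two ports were adjacent, $\mathcal G(W)$ is simple, and it is clearly cubic.

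Let $u$ and $v$ lie in copies $\alpha$ and $\beta$, and put $d=d_{\mathcal Y}(\alpha,\beta)$. Following a shortest path of $\mathcal Y$, and crossing each intermediate copy in $\sigma$ steps, gives a walk of length at most $\ell_md+\delta_m$ from $u$ to $v$.

Conversely, any path from $u$ to $v$ uses at least $d$ matching edges. Between two consecutive matching edges it travels inside one copy between distinct ports. Its length is therefore at least $d+(d-1)\sigma\ge\ell_md-\delta_m$. ∎

## IV. Spectra of the Constructed Networks

### A. Spectra of substitution graphs

By Lemma II.1, capping the root does not disturb the symmetry among the ports. The resolvent of $\bar{\mathcal F}_m$ on its ports thus has the form $aI+bJ$, where $a=a(z)$ and $b=b(z)$ are rational functions. Let $\phi(z)$ be the characteristic polynomial of the adjacency matrix of $\bar{\mathcal F}_m$.

**Theorem IV.1.** *Let $W$ be $m$-admissible with eigenvalues $\theta_1,\dots,\theta_\nu$. The adjacency matrix $A$ of $\mathcal G(W)$ satisfies*

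$$\det(zI-A)=\phi^{\nu}\,(1-a^2)^{\nu m/2-\nu}\prod_{i=1}^{\nu}\big(1-a^2-abm-b\theta_i\big). \tag{3}$$

*Consequently, cospectral $m$-admissible matrices give cospectral cubic graphs.*

*Proof.* It suffices to take $z$ so large that $|a|<1$. Let $T$ be the set of all ports, let $E$ be the adjacency matrix of the matching, and put $K=I_\nu\otimes\mathbf 1_m^{\top}$. Before the matching is added, $R_T=aI+bK^\top K$. Moreover,

$$E^2=I,\qquad KK^\top=mI,\qquad KEK^\top=W.$$

The matching has $\nu m/2$ edges, so

$$\det(I-aE)=(1-a^2)^{\nu m/2},\qquad (I-aE)^{-1}E=\frac{E+aI}{1-a^2}.$$

Using $\det(I-XY)=\det(I-YX)$, we obtain

$$
\begin{aligned}
\det(I-ER_T)&=\det(I-aE)\,\det\!\big(I_\nu-bK(I-aE)^{-1}EK^\top\big)\\
&=(1-a^2)^{\nu m/2}\det\!\Big(I_\nu-\frac{b}{1-a^2}(W+amI)\Big).
\end{aligned}
$$

Lemma II.1 now gives (3). ∎

Formula (3) is a spectral decimation rule. Suppose the same calculation is made with $\mathcal K_k$ in place of the hub, with $m=k$, $z=k-\lambda$, and $\theta_i=k-\mu$. The last factor then vanishes when $\lambda^2-(k+2)\lambda+\mu=0$, which is the Sierpiński recursion used in [3]. The hubs supply such a rule for every $m\ge4$ while keeping the degree equal to three.

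### B. Hierarchical weighted networks

Every Laplacian spectrum of a connected graph also belongs to a hierarchically weighted complete graph. We include the proof of this known fact [18], because we need a lower bound on the weights.

**Lemma IV.2.** *Let $n\ge2$ and $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$. There is a symmetric matrix $L^*$ with these eigenvalues such that $L^*\mathbf 1=0$ and every off-diagonal entry is at most $-\mu_1/n$. If $n$ is a power of two and all $\mu_j$ are even integers, then $nL^*$ has even integer entries.*

*Proof.* Consider the binary tree on $1,\dots,2n-1$ in which each $j<n$ has children $2j$ and $2j+1$. Index the coordinates by its $n$ leaves. Let $\mathbf 1_j$ be the indicator vector of the leaves at or below $j$, and let $n_j$ be their number. Define

$$\Pi_j=\operatorname{diag}(\mathbf 1_j)-\frac{\mathbf 1_j\mathbf 1_j^\top}{n_j},\qquad L^*=\sum_{j=1}^{n-1}\big(\mu_j-\mu_{\lfloor j/2\rfloor}\big)\Pi_j .$$

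Every summand annihilates $\mathbf 1$ and has nonpositive off-diagonal entries. Those of the first summand equal $-\mu_1/n$.

The vectors $\mathbf f_j=\mathbf 1_{2j}/n_{2j}-\mathbf 1_{2j+1}/n_{2j+1}$, for $1\le j<n$, form an orthogonal basis together with $\mathbf 1$. We have $\Pi_i\mathbf f_j=\mathbf f_j$ if $i$ is $j$ or an ancestor of $j$, and $\Pi_i\mathbf f_j=0$ otherwise. The sum telescopes to $L^*\mathbf f_j=\mu_j\mathbf f_j$.

If $n$ is a power of two, every $n_j$ divides $n$, which gives the last assertion. ∎

### C. Integer weights of polynomial size

The weights in Lemma IV.2 are usually irrational, and rounding them would change the spectrum. We instead round the change of basis, and then restore its orthogonality exactly in a higher dimension.

**Lemma IV.3.** *Let $\mathcal X$ be a connected graph of order $n\ge2$ with Laplacian $L$, and put $P=2nI-L$. There are positive integers $Q,r$ and a symmetric matrix $W^*$ with positive integer entries that is cospectral with*

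$$W=Q^2\,J_r\otimes P.$$

*All rows of $W$ and $W^*$ have the same sum, which is at most $n^{54}$.*

*Proof.* By (1), $\lambda_2\ge n^{-2}$. Apply Lemma IV.2 to the spectrum of $L$. Matching orthonormal eigenbases gives an orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$ and $L^*=OLO^\top$. Since $\|L^*\|\le n$,

$$\text{every entry of }OPO^\top=2nI-L^*\text{ is at least }n^{-3}. \tag{4}$$

Set

$$\varepsilon=(60n^4)^{-2},\qquad Q=3n^3/\varepsilon=10800\,n^{11},\qquad r=4(n-1).$$

*Step 1: shrinking and rounding.* Let $\Pi=I-J/n$ and $S=O-\varepsilon O\Pi$. Then $\|S\|\le1$, all row and column sums of $S$ equal one, and

$$I-S^\top S=(2\varepsilon-\varepsilon^2)\Pi.$$

The off-diagonal entries of this last matrix lie in $[-2\varepsilon/n,-\varepsilon/n]$.

Round each entry in the leading $(n-1)\times(n-1)$ block of $S$ to a nearest multiple of $1/Q$. Fill in the last row and column so that all row and column sums remain one, and call the result $\tilde S$. Its entries lie in $Q^{-1}\mathbb Z$. The errors are at most $1/(2Q)$ in the block, $(n-1)^2/(2Q)$ in the corner, and $(n-1)/(2Q)$ elsewhere. Summing their squares gives

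$$\|\tilde S-S\|\le n^2/Q=\varepsilon/(3n),$$

and hence $\|\tilde S^\top\tilde S-S^\top S\|\le\varepsilon/n$.

The matrix $I-\tilde S^\top\tilde S$ is therefore symmetric, with zero row sums and nonpositive off-diagonal entries. Writing $\mathbf e_i$ for the standard basis vectors, we get

$$I-\tilde S^\top\tilde S=\sum_{i<j}c_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top, \tag{5}$$

where $c_{ij}\in Q^{-2}\mathbb Z$ and $0\le c_{ij}\le3\varepsilon/n$.

*Step 2: restoring orthogonality.* By Lagrange's four-square theorem, write

$$\tfrac r2Q^2c_{ij}=\sum_{p=1}^4a_{ijp}^2,\qquad a_{ijp}\in\mathbb Z.$$

There are $4\binom n2=nr/2$ row vectors $Q^{-1}a_{ijp}(\mathbf e_i-\mathbf e_j)^\top$. Arrange them into $n\times n$ matrices $Z_1,\dots,Z_{r/2}$. Each row has sum zero and squared norm at most $rc_{ij}\le12\varepsilon$. By (5),

$$\sum_l Z_l^\top Z_l=\tfrac r2\big(I-\tilde S^\top\tilde S\big).$$

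Let $V$ be the $nr\times n$ matrix formed by stacking the $r$ blocks $\tilde S\pm Z_l$. Then $QV$ is an integer matrix. The cross terms cancel in pairs, so

$$V^\top V=rI,\qquad V\mathbf 1=\mathbf 1,\qquad V^\top\mathbf 1=r\mathbf 1. \tag{6}$$

*Step 3: the two matrices.* Put $W^*=Q^2VPV^\top$. The stack $V_0$ of $r$ identity matrices also satisfies (6), and $W=Q^2V_0PV_0^\top$. Thus $W$ and $W^*$ are symmetric integer matrices whose eigenvalues are those of $rQ^2P$ together with $n(r-1)$ zeros. Their row sums equal $2nrQ^2\le2^{30}n^{24}\le n^{54}$.

It remains to prove positivity. Every row of $V$ is within Euclidean distance

$$\eta=\varepsilon+\frac{\varepsilon}{3n}+\sqrt{12\varepsilon}\le5\sqrt\varepsilon$$

of a row of $O$. Since $\|P\|=2n$, every entry of $VPV^\top$ differs from an entry of $OPO^\top$ by at most

$$2n(2\eta+\eta^2)\le30n\sqrt\varepsilon=\tfrac12n^{-3}.$$

By (4), it is positive. ∎

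## V. Consensus Algorithms in Graphs of Prescribed Shape

### A. Arbitrary shapes

**Theorem V.1.** *There is an absolute constant $C$ with the following property. Let $n,t\ge2$, and let $\mathcal X_1,\dots,\mathcal X_t$ be connected graphs with at most $n$ vertices each. Then there are connected cubic graphs $\mathcal G_1,\dots,\mathcal G_t$ of a common order $N\le n^{Ct}$, and an integer $\ell$ with $C^{-1}\log N\le\ell\le C\log N$, such that:*

1. *all $\mathcal G_i$ are cospectral, and so have the same $\lambda_2$, $\tau_{\max}$, $H_1$, and $H_2$;*
2. *each $\mathcal G_i$ is an $(\ell,\,C\log N)$-magnification of $\mathcal X_i$.*

*Proof.* Let $W_i$ and $W_i^*$ be the matrices of Lemma IV.3 for $\mathcal X_i$, with order $\nu_i$ and row sum $m_i$. If $\mathcal X_i$ is a single vertex, use the $1\times1$ matrices $W_i=W_i^*=(2)$. Since $W_i^*$ has positive integer entries, $\nu_i\le m_i\le n^{54}$. Define

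$$\widehat W_i=2\,W_1^*\otimes\dots\otimes W_{i-1}^*\otimes W_i\otimes W_{i+1}^*\otimes\dots\otimes W_t^*.$$

The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. Hence the $\widehat W_i$ are cospectral. They have even entries, common row sum $m=2\prod_j m_j\ge8$, and common order $\nu=\prod_j\nu_j\le m$.

Map each index $\alpha$ of $\widehat W_i$ to the vertex $\pi_i(\alpha)$ of $\mathcal X_i$ specified by its $i$th coordinate. The fibers of $\pi_i$ have equal size. All starred factors are positive, so $(\widehat W_i)_{\alpha\beta}>0$ precisely when $\pi_i(\alpha)$ and $\pi_i(\beta)$ are equal or adjacent. The support graph $\mathcal Y_i$ is therefore connected, and

$$0\le d_{\mathcal Y_i}(\alpha,\beta)-d_{\mathcal X_i}(\pi_i(\alpha),\pi_i(\beta))\le1. \tag{7}$$

Thus $\widehat W_i$ is $m$-admissible. Put $\mathcal G_i=\mathcal G(\widehat W_i)$ and $\ell=\ell_m$. Theorem IV.1 gives assertion 1. By Lemma III.6 and (7), $\mathcal G_i$ is an $(\ell,\delta_m+\ell)$-magnification of $\mathcal X_i$.

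Finally, $m\le N=O(m^{7/2})$ and $m\le2n^{54t}$. Hence $N\le n^{O(t)}$, and both $\ell$ and $\delta_m$ are $\Theta(\log N)$. ∎

When $\mathcal X_1$ is a single vertex, $\mathcal G_1$ has diameter $O(\log N)$. Every connected graph therefore has a cubic magnification of polynomial order that is cospectral with a graph of logarithmic diameter.

The theorem also has a scaling-limit form.

**Corollary V.2.** *For any two compact geodesic metric spaces, there is a sequence of pairs of cospectral connected cubic graphs that converge to these two spaces in the Gromov–Hausdorff sense, after both members of each pair are rescaled by the same factor.*

*Proof.* Let $0<\eta<1/4$. In each space, with metric $d$, choose a finite set that comes within $\eta^2$ of every point. Form a graph $\mathcal X$ on this set by joining points at distance at most $\eta$.

Cut a geodesic into pieces of length at most $\eta-2\eta^2$, and move the division points into the finite set. This shows that $\mathcal X$ is connected and that

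$$d\le\eta\,d_{\mathcal X}\le \frac{d}{1-2\eta}+\eta.$$

Apply Theorem V.1 to the two graphs, and multiply all distances by $\eta/\ell$. The additional error is at most $C^2\eta$. Now let $\eta\to0$. ∎

### B. Small-world and large-world graphs

For the shape of a path, the rounding step can be avoided by using the classical birth–death chain of the Hahn polynomials [22].

**Theorem V.3.** *For infinitely many $N$ there are cospectral connected cubic graphs $\mathcal G$ and $\mathcal G^*$ of order $N$ with*

$$D(\mathcal G^*)=O(\log N),\qquad \bar d(\mathcal G)=\Omega(N^{2/17}).$$

*Conversely, for any cospectral connected cubic graphs $\mathcal G$ and $\mathcal G^*$ of order $N$, the bound $D(\mathcal G^*)=O(\log N)$ implies $D(\mathcal G)=O(N^{1/2}\log^{3/2}N)$.*

*Proof.* Let $n\ge2$ be a power of two. Let $L$ be the Laplacian of the path $1,\dots,n$ with weight $i(n-i)$ on the edge $\{i,i+1\}$. This weight formula vanishes at $i=0$ and $i=n$. So for every polynomial $f$ and every $1\le i\le n$,

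$$(Lf)(i)=F(i-1)-F(i),\qquad F(x)=x(n-x)\big(f(x+1)-f(x)\big).$$

It follows that $L$ maps $x^j$ to $j(j+1)x^j$ plus terms of lower degree. Its eigenvalues are therefore the even integers $j(j+1)$ for $0\le j<n$.

Let $L^*$ be given by Lemma IV.2 for these eigenvalues, and put

$$W=n^3I-nL,\qquad W^*=n^3I-nL^*.$$

Their diagonal entries are positive, because $\|L\|=\|L^*\|<n^2$. They are cospectral $n^3$-admissible matrices, whose support graphs are a path and a complete graph, respectively.

By Theorems III.4 and IV.1, the graphs $\mathcal G=\mathcal G(W)$ and $\mathcal G^*=\mathcal G(W^*)$ are cospectral, with $n\le N=O(n^{17/2})$. A path of order $n$ has average distance $(n^2-1)/(3n)$. For large $n$, Lemma III.6 gives $D(\mathcal G^*)=O(\log n)$ and $\bar d(\mathcal G)=\Theta(n\log n)$, which proves the first assertion.

For the converse, the first inequality of (1), applied to $\mathcal G^*$, gives $\lambda_2=\Omega(1/(N\log N))$. Insert this into the second inequality, applied to $\mathcal G$. ∎

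### C. Hierarchical and Sierpiński shapes

We return to the two families of [3]. Fix $k\ge3$, and start both from $\mathcal H(1,k)=\mathcal S(1,k)=\mathcal K_k$.

The hierarchical graph $\mathcal H(g,k)$ arises from $\mathcal H(g-1,k)$ by completing each vertex to a copy of $\mathcal K_k$ with $k-1$ new vertices. It has order $k^g$ and diameter $2g-1$.

The Sierpiński graph $\mathcal S(g,k)$ consists of $k$ copies of $\mathcal S(g-1,k)$, with one edge between each two copies. These edges form a matching on the *extreme* vertices of the copies, which are their vertices of degree $k-1$. The order is $k^g$. Both the diameter and the distance between any two extreme vertices equal $2^g-1$ [23].

We measure fractality by box covering [24]. Let $N_B(\mathcal G,r)$ be the least number of vertex sets of diameter at most $r$ that cover $\mathcal G$.

**Theorem V.4.** *Fix $k\ge3$, and let constants depend on $k$. For every large $g$ there are three cospectral connected cubic graphs $\mathcal G_0$, $\mathcal G_{\mathcal H}$, and $\mathcal G_{\mathcal S}$ of order $N=k^{\Theta(g)}$. They are magnifications, as in Theorem V.1, of a single vertex, of $\mathcal H(g,k)$, and of $\mathcal S(g,k)$, respectively. Their diameters are*

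$$D(\mathcal G_0)=O(\log N),\qquad D(\mathcal G_{\mathcal H})=\Theta(\log^2N),\qquad D(\mathcal G_{\mathcal S})=\Theta(2^g\log N).$$

*For some constant $C'$ and all $r$ with $C'\log N\le r\le D(\mathcal G_{\mathcal S})$,*

$$N_B(\mathcal G_{\mathcal S},r)=\Theta\Big(\big(D(\mathcal G_{\mathcal S})/r\big)^{d_f}\Big),\qquad d_f=\frac{\log k}{\log 2}. \tag{8}$$

*The common performance of the three graphs satisfies*

$$\lambda_2=\Omega\Big(\frac1{N\log N}\Big),\quad \tau_{\max}\ge\frac{\pi}{12},\quad H_1=O(\log N),\quad H_2=O(N\log^2N).$$

*Proof.* Apply Theorem V.1 with $t=3$ and $n=k^g$. Then $k^g\le N\le k^{3Cg}$, and the diameters follow from Definition III.1. The performance bounds follow from $\lambda_N\le6$ and from (1) and (2) applied to $\mathcal G_0$.

To prove (8), let $1\le j\le g$ and split $\mathcal S(g,k)$ into its $k^{g-j}$ copies of $\mathcal S(j,k)$. Each copy is adjacent to at most $k$ others. A path between nonadjacent copies must cross another copy between distinct extreme vertices, so its length exceeds $2^j$. A set of diameter less than $2^j$ therefore meets at most $k+1$ copies.

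On the other hand, the $k^{g-j+1}$ copies of the preceding generation have diameter less than $2^{j-1}$; for $j=1$ these are single vertices. Thus, for $2^{j-1}\le r<2^j$,

$$\frac{k^{g-j}}{k+1}\le N_B(\mathcal S(g,k),r)\le k^{g-j+1}.$$

It follows that $N_B(\mathcal S(g,k),r)=\Theta((2^g/r)^{d_f})$ for $1\le r=O(2^g)$.

Put $\delta=C\log N$. Taking images and preimages of covering sets under the magnification map gives, for $r\ge\delta$,

$$N_B\Big(\mathcal S(g,k),\frac{r+\delta}{\ell}\Big)\le N_B(\mathcal G_{\mathcal S},r)\le N_B\Big(\mathcal S(g,k),\frac{r-\delta}{\ell}\Big).$$

When $r\ge2(\delta+\ell)$, both outer arguments are at least one and are $\Theta(r/\ell)$. Since $D(\mathcal G_{\mathcal S})=\Theta(\ell2^g)$, this proves (8). ∎

### D. Analysis

In [3], the first-order coherence is of order $\log N$ for the hierarchical graphs and of order $N^{\log_k(k+2)-1}$ for the Sierpiński graphs. Theorem V.4 shows that the large-scale geometry of the two families does not force this gap. Networks with these two shapes can share every eigenvalue. Their delay margin is then bounded away from zero, and their speed and coherence are, up to logarithmic factors, at least as good as those of the hierarchical graphs.

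The results have three limits.

First, the common spectrum is an output of the construction and cannot be prescribed freely. For example, (2) shows that every graph cospectral with $\mathcal S(g,k)$ itself has polynomial diameter.

Second, shapes are reproduced only at lengths beyond order $\log N$. At shorter lengths the geometry is that of the hubs.

Third, the exponent in Theorem V.3 is not shown to be optimal. Consider the supremum of all $c$ for which cubic graphs of logarithmic diameter can have cubic cospectral mates of average distance $\Omega(N^c)$. It lies between $2/17$ and $1/2$, and its value remains open.

## VI. Conclusion

We proved that any finite collection of connected graphs can be magnified into mutually cospectral connected cubic graphs, with a logarithmic additive error in distances. The order is polynomial when the number of graphs is fixed. In particular, a network of logarithmic diameter and a network that is fractal above the logarithmic scale can have the same order, size, and degrees, and exactly the same convergence speed, delay margin, and coherence. No function of the Laplacian spectrum can therefore separate these two kinds of network in general, even among cubic graphs.

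## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, pp. 1520–1533, 2004.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, pp. 2235–2249, 2012.

[3] Y. Qi, Z. Zhang, Y. Yi, and H. Li, "Consensus in self-similar hierarchical graphs and Sierpiński graphs: Convergence speed, delay robustness, and coherence," arXiv:1712.06496, 2017.

[4] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs Combin.*, vol. 7, pp. 53–64, 1991.

[5] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, vol. 38, pp. 73–88, 1985.

[6] I. Gutman and B. Mohar, "The quasi-Wiener and the Kirchhoff indices coincide," *J. Chem. Inf. Comput. Sci.*, vol. 36, pp. 982–985, 1996.

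[7] R. Olfati-Saber, "Ultrafast consensus in small-world networks," in *Proc. Amer. Control Conf.*, 2005, pp. 2371–2378.

[8] Y. Yi, Z. Zhang, Y. Lin, and G. Chen, "Small-world topology can significantly improve the performance of noisy consensus in a complex network," *Comput. J.*, vol. 58, pp. 3242–3254, 2015.

[9] S. Patterson and B. Bamieh, "Consensus and coherence in fractal networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 338–348, 2014.

[10] C. D. Godsil and B. D. McKay, "Constructing cospectral graphs," *Aequationes Math.*, vol. 25, pp. 257–268, 1982.

[11] T. Sunada, "Riemannian coverings and isospectral manifolds," *Ann. of Math.*, vol. 121, pp. 169–186, 1985.

[12] W. H. Haemers and E. Spence, "Graphs cospectral with distance-regular graphs," *Linear Multilinear Algebra*, vol. 39, pp. 91–107, 1995.

[13] A. Dudko and R. Grigorchuk, "On the question 'Can one hear the shape of a group?' and Hulanicki type theorem for graphs," arXiv:1809.04008, 2018.

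[14] L. Malozemov and A. Teplyaev, "Self-similarity, operators and dynamics," *Math. Phys. Anal. Geom.*, vol. 6, pp. 201–218, 2003.

[15] "Gap sets for the spectra of regular graphs and expanders," arXiv:2612.17153, 2026.

[16] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders," *Ann. of Math.*, vol. 155, pp. 157–187, 2002.

[17] M. Haiman, C. Schildkraut, S. Zhang, and Y. Zhao, "Graphs with high second eigenvalue multiplicity," arXiv:2109.13131, 2021.

[18] G. W. Soules, "Constructing symmetric nonnegative matrices," *Linear Multilinear Algebra*, vol. 13, pp. 241–251, 1983.

[19] Y. Colin de Verdière, "Construction de laplaciens dont une partie finie du spectre est donnée," *Ann. Sci. École Norm. Sup.*, vol. 20, pp. 599–615, 1987.

[20] L. Halbeisen and N. Hungerbühler, "Generation of isospectral graphs," *J. Graph Theory*, vol. 31, pp. 255–265, 1999.

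[21] M. Suzuki, "On a class of doubly transitive groups," *Ann. of Math.*, vol. 75, pp. 105–145, 1962.

[22] S. Karlin and J. L. McGregor, "The Hahn polynomials, formulas and an application," *Scripta Math.*, vol. 26, pp. 33–46, 1961.

[23] S. Klavžar and U. Milutinović, "Graphs $S(n,k)$ and a variant of the Tower of Hanoi problem," *Czechoslovak Math. J.*, vol. 47, pp. 95–104, 1997.

[24] C. Song, S. Havlin, and H. A. Makse, "Self-similarity of complex networks," *Nature*, vol. 433, pp. 392–395, 2005.
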